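\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\Pn}{\hat{P}_n}

\title{$\alpha$-GAN with an Overfitting Discriminator:\\ Mode Collapse and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what a GAN learns when its discriminator can memorize the training data. With $L$-Lipschitz discriminators and $n$ samples in $\R^d$, this happens when $L^d\gg n$. We prove that a GAN with a regularly varying loss then maximizes $\sum_i q(X_i)^\gamma$ over the generated densities $q$, asymptotically. The index $\gamma\in(0,1]$ depends only on the loss, and equals $\min\{\alpha,1\}$ for $\alpha$-GAN. As a result, $\alpha=1$ is a sharp threshold for mode collapse. For small $\alpha$, and for one fixed limiting loss, overfitting is harmless: this generic discriminator class attains the minimax sample complexity of every class of densities bounded above and below, up to constants and an additive parametric term. We prove two converses. Learning a Gaussian takes $\exp(\Omega(\min\{\alpha,1\}d))$ samples for every $L$, and the exponent has the right order for small $\alpha$. Moreover, on some classes every discriminator class that both generalizes and separates the hypotheses needs quadratically more samples than the overfitting one, whatever the loss.
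\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) fits a distribution to data through a game between two models. The generator $G_\theta$ turns noise $Z\sim P_Z$ into a point of $\R^d$ with distribution $Q$. The discriminator $D$ assigns to each point a probability of having come from the real distribution $P_r$. For a class probability estimation (CPE) loss $\ell(y,\hat y)$, Kurri \emph{et al.}~\cite{KSS21} formulate the game as
\begin{align}\label{eq:game}
\inf_Q\sup_D\ \big\{-\E_{X\sim P_r}\ell(1,D(X))-\E_{Y\sim Q}\ell(0,D(Y))\big\}.
\end{align}
Their $\alpha$-GAN uses the $\alpha$-loss~\cite{Sypherd22},
\begin{align}
\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}\big(1-\hat y^{1-1/\alpha}\big),\qquad \alpha\in(0,\infty],
\end{align}
with $\alpha=1$ and $\alpha=\infty$ understood as limits. The case $\alpha=1$ is the vanilla GAN of Goodfellow \emph{et al.}~\cite{Goodfellow14}.

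Does the choice of loss change what is learned? With unlimited data it does not change the notion of convergence: Kurri, Welfert, Sypherd and Sankar~\cite{KWSS22} proved that all $\alpha$ give equivalent divergences, and~\cite{WKOS24} extends this to symmetric $f$-divergences. The finite-sample bounds of~\cite{KWSS22} cannot rank the losses, because the error is measured in a divergence that itself depends on $\alpha$. That paper leaves the comparison open, and conjectures that $\alpha<1$ is beneficial when the modes of the data are imbalanced.

A second question concerns the discriminator. Arora \emph{et al.}~\cite{Arora17} pointed out a dilemma: a weak discriminator cannot detect missing modes, while a strong one separates $P_r$ from its own sample. The usual response is to restrict the discriminator until its empirical value generalizes~\cite{Ji21,KWSS22}, and to match it to the generator or to the smoothness of the target~\cite{Bai19,Liang21,Puchkin24,SAL24}. Yet discriminators trained in practice do memorize their training sets~\cite{Brock19}.

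We answer both questions for Lipschitz discriminators by analyzing the game after generalization has failed. Our results are as follows:
\begin{itemize}[leftmargin=*]
\item Every regularly varying CPE loss has an index $\gamma\in(0,1]$, and its overfitted GAN maximizes a power likelihood with exponent $\gamma$ (Theorem~\ref{thm:corr}). In this regime each such loss behaves like exactly one $\alpha$-loss with $\alpha\le1$.
\item There is a phase transition at $L^d\asymp n$ (Theorem~\ref{thm:phase}). Below it, every $\alpha$ is consistent. Above it, on a mixture with unknown weights, $\alpha<1$ keeps every mode and $\alpha\ge1$ keeps only the heaviest. This proves a precise form of the conjecture in~\cite{KWSS22}.
\item For small $\alpha$, the overfitted GAN is minimax optimal on every class of densities bounded above and below, in the sense of Theorem~\ref{thm:est}. With added noise, it also learns non-invertible neural generators at the parametric rate, up to a logarithm (Corollary~\ref{cor:nn}). Only the Lipschitz constant of the discriminator has to be chosen, and every large enough value works.
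\item Small $\alpha$ is necessary. The vanilla GAN needs exponentially many samples to learn a Gaussian, for every $L$ (Theorem~\ref{thm:gauss}). Overfitting is also necessary, in that generalizing discriminators can cost a quadratic factor under every loss (Theorem~\ref{thm:gen}).
\end{itemize}
These results count real samples and describe the global optimum of the game. Expectations under the generator are taken exactly. We make no claim about training time or the number of generated samples; see~\cite{CLLM22} for computational obstacles.

\section{Main Results}
We first fix the setting. Let $X_1,\dots,X_n$ be i.i.d.\ from $P_r$, with empirical distribution $\Pn$, and write $\mu f=\int f\,d\mu$. We take $D=\sigma\circ f$, where $\sigma$ is the sigmoid and $f:\R^d\to\R$ is $L$-Lipschitz. This constraint is the one that spectral normalization~\cite{Miyato18} is designed to impose, and the resulting divergences are studied in~\cite{FarniaTse18,Birrell22,KunkelTrabs25}.

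Let the loss be symmetric, with margin form $\tl(t)=\ell(1,\sigma(t))=\ell(0,\sigma(-t))$. Let $\Q$ be the family of generated densities, which we identify with their distributions. The empirical version of~\eqref{eq:game} selects
\begin{align}\label{eq:R}
\hat q\in\arg\max_{q\in\Q}R_L(q),\qquad
R_L(q)=\inf_{\mathrm{Lip}(f)\le L}\Big\{\frac1n\sum_{i=1}^n\tl(f(X_i))+\int\tl(-f(x))\,q(x)\,dx\Big\}.
\end{align}
We call $\Q$ \emph{admissible} if it is uniformly bounded, compact in $L^1$, and either finite or uniformly equicontinuous. A maximizer then exists, and our statements hold for all maximizers at once. The value $R_L$ is unchanged if $f$ must be an $L$-Lipschitz ReLU network of unrestricted size (see Appendix~\ref{app:obs} for both facts).

We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, $D_{\rm TV}$ for total variation, and $W_1,W_2$ for the Wasserstein distances. Constants $c,C>0$ are universal unless they carry a subscript, and may change from line to line.

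\subsection{Correspondence: CPE loss GANs and Power Likelihoods}
An unrestricted discriminator separates a finite sample perfectly from any density, and the objective becomes constant~\cite{ArjovskyBottou17}. Accordingly, $R_L\to0$ as $L\to\infty$. The generator is decided by the rate of this convergence, which depends on the tails of the loss.

\begin{definition}
A continuous, positive, decreasing margin loss $\tl$ is \emph{regular} if there are $\lambda>0$ and $\beta\ge0$ such that, for all $s\in\R$,
\[
\lim_{t\to+\infty}\frac{\tl(t+s)}{\tl(t)}=e^{-\lambda s},\qquad \lim_{t\to-\infty}\frac{\tl(t+s)}{\tl(t)}=e^{-\beta s}.
\]
Its \emph{index} is $\gamma=\lambda/(\lambda+\beta)$.
\end{definition}
This is regular variation~\cite{BGT87} of $\ell(1,\cdot)$ at $1$ and at $0$. The $\alpha$-loss has $\lambda=1$ and $\beta=(1/\alpha-1)_+$, so $\gamma=\min\{\alpha,1\}$. The square loss and the focal losses have index $1$. We also use the limit of $\beta\tl_\alpha(t+\log\beta)$ as $\alpha\to0$, namely
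\begin{align}
\tl_\star(t)=\exp(e^{-t})-1,\qquad\text{that is,}\qquad \ell_\star(1,\hat y)=e^{(1-\hat y)/\hat y}-1 .
\end{align}

\begin{theorem}\label{thm:corr}
Let $\Q$ be admissible, let $P_r$ have a bounded density, and put $u=n/L^d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For a regular loss of index $\gamma$, there is a function $g>0$, depending only on the loss and $d$, such that
\begin{align}\label{eq:power}
\sup_{q\in\Q}\Big|\frac{R_L(q)}{g(u)}-\frac1n\sum_{i=1}^nq(X_i)^\gamma\Big|\to0
\end{align}
in probability whenever $u\to0$. Here $n$ may be fixed or may grow.
\item For $\tl_\star$, there are functions $g,g_1>0$, depending only on $d$, such that for fixed $n$ and $b>0$, as $L\to\infty$,
\begin{align}\label{eq:log}
\sup_{q\in\Q:\ \min_iq(X_i)\ge b}\Big|\frac{R_L(q)-g(u)}{g_1(u)}-\frac1n\sum_{i=1}^n\log q(X_i)\Big|\to0
\end{align}
in probability.
\end{enumerate}
Both limits are uniform over tight families of distributions $P_r$ with a common density bound.
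\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The best discriminator is a maximum of cones centered at the samples. When $u\to0$, almost all cones are isolated, and the $i$th one contributes about $g(uq(X_i))/n$ for a one-dimensional value function $g$. Shifting the height of a cone shows that $g(au)/g(u)\to a^\gamma$. Appendix~\ref{app:corr} contains the full proof.
\end{proof}
The criterion in~\eqref{eq:power} is the L$q$-likelihood of Ferrari and Yang~\cite{FerrariYang10}. Other links between implicit models and likelihood are known. They use a modified generator cost with the population-optimal discriminator~\cite{Goodfellow15}, entropic transport with a matched noise model~\cite{RigolletWeed18}, or nearest neighbors~\cite{LiMalik18}. Theorem~\ref{thm:corr} concerns the unmodified zero-sum game on a finite sample. Its reduction to one-cell problems is similar in spirit to the analysis of unbalanced quantization in~\cite{BSW18}.

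\subsection{Convergence and Mode Collapse of $\alpha$-GAN}
Mode collapse has been attributed to weak discriminators~\cite{Arora17}, to imperfect optimization~\cite{Bai19}, and to mode-seeking divergences applied to a model that cannot fit the data~\cite{LiFarnia23}. We show that it occurs when none of these causes is present.

\begin{theorem}\label{thm:phase}
Let $\Q$ be admissible and contain the real density $p$. Let $n\to\infty$ with $L=L_n\ge1$. The following limits hold in $L^1$, in probability.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $L^d/n\to0$, then $\hat q\to p$ for every $\alpha\in(0,\infty]$.
\item If $L^d/n\to\infty$ and the loss is regular of index $\gamma$, then $\hat q$ approaches the set of maximizers of $\int pq^\gamma$ over $\Q$. If $\gamma<1$ and $\Q$ contains the density proportional to $p^{1/(1-\gamma)}$, then $\hat q$ converges to that density.
\item Let $\Q$ consist of all mixtures $\sum_{j=1}^Jw_jk_j$, where the $k_j$ are disjointly supported translates of a continuous, compactly supported density. Let $p$ have weights $\pi_j$, and let $L^d/n\to\infty$. The weights learned by $\alpha$-GAN satisfy
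\begin{align}\label{eq:weights}
\hat w_j\to\frac{\pi_j^{1/(1-\alpha)}}{\sum_l\pi_l^{1/(1-\alpha)}}\quad\text{if }\alpha<1,\qquad\qquad
\hat w_j\to0\quad\text{if }\alpha\ge1\text{ and }\pi_j<\max_l\pi_l .
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
If $L^d\ll n$, the sample can be coupled with $P_r$ at a scale much smaller than $1/L$, so no discriminator separates them. If $L^d\gg n$, we combine Theorem~\ref{thm:corr} with the law of large numbers and H\"older's inequality. The details are in Appendix~\ref{app:phase}.
\end{proof}
This gives $\alpha$ an operational meaning. An overfitted $\alpha$-GAN learns the data distribution at temperature $(1-\alpha)_+$, and the vanilla GAN is the point where that temperature reaches zero.

\subsection{Estimation Error Bounds for Small $\alpha$}
The bias in Theorem~\ref{thm:phase} vanishes as $\alpha\to0$. We now bound the error in that regime, in a metric that does not depend on the loss. Below, $L_0$ may depend on the class, the loss, $n$, $\delta$ and the accuracy, but not on the unknown distribution.

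\begin{theorem}\label{thm:est}
Let $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\Q$ be admissible. Suppose that each $q\in\Q$ lies below one of $N$ functions $v_j\ge0$ with $\int v_j\le1+1/n$. Suppose also that, under each $p\in\Q$, with probability at least $1-\delta$ all the values $\log q(X_i)$, $q\in\Q$, $i\le n$, lie in a fixed interval of length $B\ge1$. Use $\ell_\star$, or $\ell_\alpha$ with $\alpha\le1/(nB^2)$. Then for all $L\ge L_0$ and $p\in\Q$, with probability at least $1-3\delta$,
\begin{align}
H^2(p,\hat q)\le\frac{4\log(N/\delta)+6}{n}.
\end{align}
\item Let $\cP$ be any class of densities on $[0,1]^d$ with values in $[1/K,K]$, and let $\epsilon\in(0,1)$. Suppose that some estimator with $n_0$ samples has Hellinger error at most $\epsilon$ with probability at least $3/4$, under each $p\in\cP$. Let $\Q$ be a maximal $3\epsilon$-separated subset of $\cP$. Use $\ell_\star$, or $\ell_\alpha$ with $\alpha\le c_K\epsilon^2$. If
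\begin{align}
n\ge C_K\big(n_0+\epsilon^{-2}\log(2/\delta)\big),
\end{align}
then for all $L\ge L_0$ and $p\in\cP$, we have $H(p,\hat q)\le C_K\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
By Theorem~\ref{thm:corr}, $\hat q$ nearly maximizes the likelihood. The remaining steps are classical: a bracketing bound~\cite{WongShen95} for (a), and Fano's inequality with a union bound over shells~\cite{Birge83,YangBarron99} for (b). We give them in Appendix~\ref{app:est}.
\end{proof}

Part (b) assumes no smoothness, convexity or entropy condition, and its constants do not depend on $d$. Part (a) extends to generators without densities by adding noise.

\begin{corollary}\label{cor:nn}
Let $\Theta\subset[-1,1]^{n_g}$ be compact. Suppose that $\|G_\theta(z)\|\le1$ and $\|G_\theta(z)-G_{\theta'}(z)\|\le\Lambda\|\theta-\theta'\|_\infty$ for all $z,\theta,\theta'$, with $\Lambda\ge1$, and that $P_r=P_{G_{\theta^*}}$ for some $\theta^*\in\Theta$. Add independent $\mathcal N(0,I/(nd))$ noise to the generator output, and once to each real sample. With $\ell_\star$ or sufficiently small $\alpha$, and any $L\ge L_0$, the trained generator satisfies
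\[
W_1(P_r,P_{G_{\hat\theta}})\le C\sqrt{\frac{n_g\log(2nd\Lambda)+\log(1/\delta)}{n}}
\]
with probability at least $1-3\delta$.
\end{corollary}
For comparison, the neural-generator guarantees of~\cite{Bai19,Liang21} assume invertible or injective generators, and use discriminators built from them.

\subsection{Lower Bounds: the Roles of $\alpha$ and of Overfitting}
Could a well-chosen $L$ do the work of a small $\alpha$? Feizi \emph{et al.}~\cite{Feizi20} showed that the unconstrained quadratic Wasserstein GAN needs exponentially many samples for Gaussians. Stanczuk \emph{et al.}~\cite{Stanczuk21} observed that the empirical Wasserstein distance favors contracted distributions, and we use that observation below. We prove a lower bound for all $\alpha$ and $L$ together, on the family
\[
\mathcal G=\{\mathcal N(\mu,\tau^2I):\ \|\mu\|\le2\sqrt d,\ \ 1/2\le\tau\le1\}.
\]

\begin{theorem}\label{thm:gauss}
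Let $\Q=\mathcal G$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $P_r=\mathcal N(0,I)$, $\alpha\in(0,\infty]$, and $\log(2n)\le c\min\{\alpha,1\}d$. With probability at least $1-e^{-cd}$, simultaneously for all $L>0$, the output of $\alpha$-GAN satisfies
\[
W_2(P_r,\hat q)>\sqrt d/100\qquad\text{and}\qquad D_{\rm TV}(P_r,\hat q)\ge1-e^{-cd}.
\]
If $\log(2n)\le cd$, the same holds for the Wasserstein GAN~\cite{WGAN17}, which minimizes $W_1(\Pn,q)$.
\item If $1/d\le\alpha\le c$, $n\ge d\,e^{C\alpha d}$ and $L\ge L_0$, then for every $P_r\in\mathcal G$ we have $W_2(P_r,\hat q)\le\sqrt d/100$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
For (a), every accurate Gaussian loses either to a contracted Gaussian or to one centered at a single sample. For (b), the functions $q^\alpha$ exceed $\int p^{1+\alpha}$ by a factor of at most $e^{O(\alpha d)}$. The proof is in Appendix~\ref{app:gauss}.
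\end{proof}
The sample complexity is therefore $e^{\Theta(\alpha d)}$ for $C(\log d)/d\le\alpha\le c$. With the same generator and discriminator families, changing only the loss takes it from exponential to polynomial in $d$.

Finally, could a well-designed discriminator class do the work of overfitting? Consider any objective
\begin{align}\label{eq:dgen}
d_{\mathcal D}(P,Q)=\sup_{D\in\mathcal D}\{P\phi(D)+Q\psi(D)\},\qquad \phi+\psi\le0,
\end{align}
where $\phi(D)$ and $\psi(D)$ are integrable. After subtracting a constant, this covers the CPE loss GANs of~\cite{KWSS22}. It also covers $f$-GANs and integral probability metrics. Resolving the dilemma of~\cite{Arora17} by design, as in~\cite{Bai19}, requires $d_{\mathcal D}(\Pn,P_r)$ to be smaller than the value of $d_{\mathcal D}$ between the hypotheses to be distinguished.

\begin{theorem}\label{thm:gen}
For every $\epsilon\in(0,c)$ there is a finite class $\cP$ of densities on $[0,1]$ with values in $[1/2,3/2]$, containing the uniform density $U$, with the following properties.
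\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With $\ell_\star$ or $\alpha\le c\epsilon^2$, with $n\ge C\epsilon^{-2}$, and with $L\ge L_0$, the GAN~\eqref{eq:R} over $\cP$ identifies $P_r\in\cP$ with probability at least $0.9$.
\item For every objective~\eqref{eq:dgen} with $\Delta:=\min_{P\ne Q\in\cP}d_{\mathcal D}(P,Q)>0$ and every $n\le c\epsilon^{-4}$, a sample from $U$ has $\E\,d_{\mathcal D}(\Pn,U)\ge2\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The class consists of $e^{1/\epsilon^2}$ distant pairs, and the members of each pair differ by $\epsilon$ in a direction of their own. A learner needs only one of these directions, but a discriminator class must be sensitive to all of them. See Appendix~\ref{app:gen}.
\end{proof}

\section{An Illustrative Example}
Consider Theorem~\ref{thm:phase}(c) with two modes of weights $0.9$ and $0.1$. The table gives the limiting weight of the rare mode, computed from the theorem.
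\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\alpha$&$0.1$&$0.2$&$0.5$&$0.7$&$\ge1$\\\hline
$L^d\ll n$&$0.1$&$0.1$&$0.1$&$0.1$&$0.1$\\\hline
$L^d\gg n$&$0.080$&$0.060$&$0.012$&$0.0007$&$0$\\\hline
\end{tabular}
\end{center}
Even with weights $0.51$ and $0.49$, the overfitted vanilla GAN drops the second mode. The experiments in~\cite{KWSS22} favor large $\alpha$, but they use a linear discriminator and so lie outside this regime.

\section{Conclusion}
Once a Lipschitz discriminator overfits, one index of the loss determines what the generator learns. For $\alpha$-GAN, this index governs both the weight of rare modes and the dependence of the sample complexity on dimension. Near index zero, a generic overfitting discriminator is statistically optimal. Three problems remain open: the critical window $L^d\asymp n$, discriminators constrained by Frobenius norms, and quantitative requirements on $L_0$ and on the number of generated samples.

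\appendices
\section{Lipschitz Discriminators and $\alpha$-Loss: Basic Observations}\label{app:obs}
If $f$ is $L$-Lipschitz and $h_i=f(X_i)$, then
\begin{align}\label{eq:cones}
f(x)\ge\max_i\big(h_i-L\|x-X_i\|\big),
\end{align}
with equality at the samples. The infimum in~\eqref{eq:R} may thus be restricted to maxima of cones. For these, $\tl(-f)$ is bounded. Hence $R_L$ is upper semicontinuous in $L^1$ and attains its maximum on $\Q$. Approximating the Euclidean norm from below by polyhedral norms turns the cones into $L$-Lipschitz ReLU networks with biases, and the values converge by bounded convergence.

\begin{lemma}\label{lem:alpha}
Let $\tl=\tl_\alpha$, $w=-\tl'$ and $\kappa=1/\min\{\alpha,1\}$. Then $w$ is nonincreasing on $[0,\infty)$ and $\log w$ is $\kappa$-Lipschitz. For $s\ge0$,
\begin{align}\label{eq:shift}
\tl(t-s)\le e^{\kappa s}\tl(t)\quad(t\in\R),\qquad\qquad \tl(t+s)\le4e^{-s}\tl(t)\quad(t\ge0).
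\end{align}
For every coupling $(X,Y)$ of $\Pn$ and $q$,
\begin{align}\label{eq:coupling}
R_L(q)\ge2\,\E\,\tl\big(L\|X-Y\|/2\big)\ge2\,\tl\big(L\,\E\|X-Y\|/2\big).
\end{align}
\end{lemma}
\begin{proof}
We have $w(t)=\sigma(t)^{1-1/\alpha}\sigma(-t)$, so $(\log w)'=(1-1/\alpha)\sigma(-t)-\sigma(t)$. This is at most $\kappa$ in absolute value, and is nonpositive for $t\ge0$. For $t,s\ge0$ we have $1\le\sigma(t+s)/\sigma(t)\le2$ and $\sigma(-t-s)\le2e^{-s}\sigma(-t)$, so $w(t+s)\le4e^{-s}w(t)$. Since $\tl(t)=\int_t^\infty w$, \eqref{eq:shift} follows.

Next, $w(-t)=e^{t/\alpha}w(t)\ge w(t)$ for $t\ge0$. If $a\ge s/2\ge0$, then $|s-a|\le a$, so $w(s-a)\ge w(a)$. Hence $a\mapsto\tl(a)+\tl(s-a)$, which is symmetric about $s/2$, is minimized there. Take $a=f(X)$ and $s=L\|X-Y\|$, and note that $-f(Y)\le s-a$. This gives the first inequality in~\eqref{eq:coupling}. The second is Jensen's inequality on $[0,\infty)$.
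\end{proof}

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}
Regular losses and $\tl_\star$ satisfy $\tl(t)\le e^{-\lambda't}$ for some $\lambda'>0$ and all large $t$. Define
\[
A(h)=\int_{\R^d}\tl(\|y\|-h)\,dy,\qquad g(v)=\inf_{h\in\R}\{\tl(h)+vA(h)\}\quad(v\ge0).
\]
The function $g$ is concave, nondecreasing, and positive on $(0,\infty)$, with $g(0)=g(0+)=0$. In particular, $g(u)\ge ug(1)$ for $u\le1$.

Let $K$ bound the real density and all $q\in\Q$. Put $\bar h=\log^2(1/u)$ and $\rho=2\bar h/L$. Then $\rho\le2\bar hu^{1/d}\to0$. Let $\omega_i$ be the supremum, over $q\in\Q$ and $0<r\le\rho$, of the distance between $q(X_i)$ and the average of $q$ on the ball $B(X_i,r)$. Let $I$ be the set of $i$ such that no other sample lies within $2\rho$ of $X_i$. Then
\begin{align}\label{eq:iso}
\E\,\omega_i\to0,\qquad\Pr(i\notin I)\le nK\,\mathrm{vol}\,B(0,2\rho)=O(u\bar h^d)\to0 .
\end{align}
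The first limit follows from equicontinuity or, for finite $\Q$, from the Lebesgue differentiation theorem and bounded convergence. Both limits are uniform over tight families of real densities bounded by $K$. The real distribution enters the proof only through~\eqref{eq:iso}.

\begin{lemma}\label{lem:sandwich}
There is a deterministic $\zeta=o(u)$ such that, for all $q\in\Q$,
\[
\frac1n\sum_{i\in I}g\big(u(q(X_i)-\omega_i)_+\big)-\zeta\ \le\ R_L(q)\ \le\ \frac1n\sum_{i=1}^ng\big(u(q(X_i)+\omega_i)\big)+\zeta .
\]
\end{lemma}
\begin{proof}
Put $\eta=\int_{\|y\|>2\bar h}\tl(\|y\|/2)\,dy$ and $\zeta=\tl(\bar h)+Ku\eta$. Exponential decay gives $\eta\to0$ and $\zeta=o(u)$.

Let $h\le\bar h$. The region $\|y\|>2\bar h$ contributes at most $\eta$ to $A(h)$. The function $x\mapsto\tl(L\|x-X_i\|-h)$, restricted to $B(X_i,\rho)$, is a positive mixture of indicators of balls $B(X_i,r)$ with $r\le\rho$. Since $L^{-d}=u/n$,
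\begin{align}
\int_{\R^d}\tl(L\|x-X_i\|-h)\,q(x)\,dx&\le\frac un\big[(q(X_i)+\omega_i)A(h)+K\eta\big],\label{eq:up}\\
\int_{B(X_i,\rho)}\tl(L\|x-X_i\|-h)\,q(x)\,dx&\ge\frac un\big[(q(X_i)-\omega_i)_+A(h)-K\eta\big].\label{eq:low}
\end{align}

For the upper bound, choose heights $h_i\le\bar h$ and let $f$ be the right side of~\eqref{eq:cones}. Then $\tl(f(X_i))\le\tl(h_i)$ and $\tl(-f(x))\le\sum_i\tl(L\|x-X_i\|-h_i)$. Apply~\eqref{eq:up} and optimize each $h_i$. Because $A$ is nondecreasing, the restriction $h\le\bar h$ raises the infimum defining $g$ by at most $\tl(\bar h)$.

For the lower bound, let $f$ be $L$-Lipschitz and put $h_i=\min\{f(X_i),\bar h\}$. Then $\tl(f(X_i))\ge\tl(h_i)-\tl(\bar h)$ and $\tl(-f(x))\ge\tl(L\|x-X_i\|-h_i)$. The balls $B(X_i,\rho)$, $i\in I$, are disjoint and the loss is nonnegative. Summing~\eqref{eq:low} over $i\in I$ proves the claim.
\end{proof}

\emph{Proof of (a).} We first show that, for fixed $s\in\R$,
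\begin{align}\label{eq:Areg}
A(h+s)/A(h)\to e^{\beta s}\qquad(h\to\infty).
\end{align}
On the region $\|y\|\le h-t_0$, the ratio of the two integrands is as close to $e^{\beta s}$ as we wish if $t_0$ is large. For fixed $t_0$, the remaining region contributes $O(h^{d-1})$ to each integral, by polar coordinates and exponential decay. Since $A(h)\ge\tl(0)\,\mathrm{vol}\,B(0,h)$, this contribution is negligible, and \eqref{eq:Areg} follows.

Fix $a>0$ and put $s=-(\log a)/(\lambda+\beta)$, so that $e^{-\lambda s}=ae^{\beta s}=a^\gamma$. Choose $h_u$ with $\tl(h_u)+uA(h_u)\le(1+u)g(u)$. Since $g(u)\to0$, we have $h_u\to\infty$. Therefore
\[
g(au)\le\tl(h_u+s)+auA(h_u+s)\le(a^\gamma+o(1))\,g(u).
\]
Applying this with $(1/a,au)$ in place of $(a,u)$ gives $g(au)/g(u)\to a^\gamma$. The functions are monotone in $a$ and the limit is continuous, so the convergence is uniform on $[0,2K]$.

Divide the bounds of Lemma~\ref{lem:sandwich} by $g(u)$, and use $\zeta=o(g(u))$ and $|a^\gamma-b^\gamma|\le|a-b|^\gamma$. The left side of~\eqref{eq:power} is then at most
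\[
o(1)+\frac1n\sum_{i=1}^n\omega_i^\gamma+K^\gamma\,\frac{n-|I|}{n}.
\]
This tends to zero in mean by~\eqref{eq:iso}.

\emph{Proof of (b).} Now $\tl=\tl_\star$ is smooth and strictly convex. With $w(t)=-\tl'(t)=e^{-t}\exp(e^{-t})$, we have $A'(h)=\int w(\|y\|-h)\,dy$. Fix $r>0$. As $h\to\infty$, the region $\|y\|>r$ contributes $O(e^h\exp(e^{h-r}))$ to both $A(h)$ and $A'(h)$. The region $\|y\|\le r/2$ contributes at least a constant times $\exp(e^{h-r/2})$. Thus both integrals concentrate on arbitrarily small balls around $0$. Comparing integrands there gives
\begin{align}\label{eq:Astar}
A'(h)\sim e^hA(h),\qquad A'(h+s)/A'(h)\to\infty\quad(s>0).
\end{align}

The unique minimizer $h_u$ in the definition of $g(u)$ solves $A'(h)/w(h)=1/u$, and $h_u\to\infty$. The function $A'/w$ is increasing and $w$ is decreasing. So~\eqref{eq:Astar} gives $h_{au}-h_u\to0$, locally uniformly in $a>0$. By the envelope theorem,
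\[
g_1(u):=ug'(u)=uA(h_u)=w(h_u)\frac{A(h_u)}{A'(h_u)}\sim e^{-2h_u}.
\]
Hence $g_1(au)/g_1(u)\to1$, and
\[
g(au)-g(u)=\int_1^ag_1(tu)\,\frac{dt}{t}=g_1(u)\,(\log a+o(1)),
\]
locally uniformly in $a>0$. Also $g_1(u)/u=A(h_u)\to\infty$, so $\zeta=o(g_1(u))$. For fixed $n$, \eqref{eq:iso} shows that $|I|=n$ with probability tending to one, and that $\max_i\omega_i\to0$ in probability. Lemma~\ref{lem:sandwich} now gives~\eqref{eq:log}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}
\emph{(a)} Fix $\eta\in(0,1)$ and a ball of $P_r$-mass at least $1-\eta$. Tile $\R^d$ by cubes of side $\eta/L$. The number of cubes meeting the ball is $M=O(L^d)=o(n)$. By Cauchy--Schwarz, the sum of $|\Pn(S)-P_r(S)|$ over these cubes $S$ has mean at most $\sqrt{M/n}$. So some coupling of $\Pn$ and $P_r$ puts both points in one cube with probability at least $1-\eta-o_P(1)$. By~\eqref{eq:coupling},
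\[
R_L(p)\ge2(1-\eta-o_P(1))\,\tl(\eta\sqrt d/2).
\]
As $\eta$ is arbitrary, $R_L(\hat q)\ge R_L(p)\ge2\tl(0)-o_P(1)$.

Let $d_{\rm BL}(P,Q)$ be the supremum of $(P-Q)f$ over $1$-Lipschitz $f$ with $|f|\le1$. This metric induces weak convergence. For such $f$ and $t\in[0,1]$, Taylor's formula applied to the discriminator $tf$ gives
\[
R_L(q)\le2\tl(0)-t\,w(0)(\Pn-q)f+C_\alpha t^2 .
\]
Optimizing over $t$ and $f$ yields $R_L(q)\le2\tl(0)-c_\alpha d_{\rm BL}(\Pn,q)^2$. Thus $d_{\rm BL}(\Pn,\hat q)\to0$, and so $d_{\rm BL}(p,\hat q)\to0$, in probability. On the $L^1$-compact set $\Q$, weak convergence implies $L^1$ convergence.

\emph{(b)} The functions $q^\gamma$ are uniformly bounded, and form a finite or equicontinuous family. By the Arzel\`a--Ascoli theorem on large balls and the law of large numbers, $\sup_q|(\Pn-P_r)q^\gamma|\to0$. By Theorem~\ref{thm:corr}, $R_L(q)/g(u)$ therefore converges to $\int pq^\gamma$ uniformly on $\Q$, in probability. The limit is $L^1$-continuous, since $\int p|q^\gamma-q'^\gamma|\le(K\|q-q'\|_1)^\gamma$. Compactness gives the first claim. For $\gamma<1$, H\"older's inequality gives $\int pq^\gamma\le(\int p^{1/(1-\gamma)})^{1-\gamma}$, with equality exactly when $q\propto p^{1/(1-\gamma)}$.

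\emph{(c)} The family is admissible, and $\int pq^\gamma=(\int k_1^{1+\gamma})\sum_j\pi_jw_j^\gamma$. For $\gamma=\alpha<1$, H\"older's inequality identifies the unique maximizer as the one in~\eqref{eq:weights}. For $\gamma=1$, the maximizers are the weight vectors supported where $\pi_j$ is largest. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:est} and Corollary~\ref{cor:nn}}\label{app:est}
\begin{lemma}\label{lem:mle}
Fix $n$, $\xi\in(0,1]$, and an interval of length $B\ge1$. Let $E$ be the event that all values $\log q(X_i)$ lie in this interval. Use $\ell_\star$, or $\ell_\alpha$ with $\alpha\le\xi/B^2$. Under the assumptions of Theorem~\ref{thm:corr}, and with the same uniformity, the probability that $E$ holds and
\begin{align}\label{eq:mle}
\Pn\log\hat q\ge\sup_{q\in\Q}\Pn\log q-\xi
\end{align}
fails tends to zero as $L\to\infty$.
\end{lemma}
\begin{proof}
For $\ell_\star$ this follows from~\eqref{eq:log}. For $\ell_\alpha$, Jensen's inequality and Hoeffding's lemma give, on $E$,
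\[
\Pn\log q\le\alpha^{-1}\log\Pn q^\alpha\le\Pn\log q+\alpha B^2/8 .
\]
On $E$ the numbers $\Pn q^\alpha$ are bounded away from zero. So by~\eqref{eq:power}, $\hat q$ maximizes the middle term up to $o_P(1)$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:est}(a).} Take $\xi=1/n$. The family $\Q$ is tight, so for $L\ge L_0$, \eqref{eq:mle} holds with probability at least $1-2\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $j$,
\[
\frac n2\,\Pn\log\frac{v_j}{p}\le n\log\int\sqrt{pv_j}+\log\frac N\delta\le\frac12-\frac n2H^2(p,v_j)+\log\frac N\delta .
\]
The last step uses $2\int\sqrt{pv_j}=1+\int v_j-H^2(p,v_j)$. Choose $v_j\ge\hat q$. The left side is then at least $-1/2$, so $H^2(p,v_j)\le(2\log(N/\delta)+2)/n$. Also $H^2(v_j,\hat q)\le\int(v_j-\hat q)\le1/n$. The triangle inequality finishes the proof.

\emph{Proof of Theorem~\ref{thm:est}(b).} For $p,q\in\cP$ we have $\mathrm{KL}(p\|q)\le\chi^2(p\|q)\le(1+K)^2H^2(p,q)$. Fix $p\in\cP$, and take any $M$ points of $\Q$ within Hellinger distance $r$ of $p$. The given estimator identifies each of them with probability at least $3/4$. Under the uniform prior on these points, the mutual information with the sample is at most $n_0\max_q\mathrm{KL}(q\|p)$. Fano's inequality gives $\frac34\log M\le\log2+(1+K)^2n_0r^2$. Hence
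\begin{align}\label{eq:local}
\#\{q\in\Q:H(p,q)\le r\}\le3\exp\big(2(1+K)^2n_0r^2\big).
\end{align}
In particular, $\Q$ is finite and therefore admissible.

By maximality, some $q_0\in\Q$ has $H(p,q_0)\le3\epsilon$. Since $\E\prod_i(p/q_0)(X_i)=(1+\chi^2(p\|q_0))^n$, Markov's inequality gives
\[
\Pn\log(p/q_0)\le9(1+K)^2\epsilon^2+n^{-1}\log(3/\delta)
\]
with probability at least $1-\delta/3$. Apply Lemma~\ref{lem:mle} with $\xi=\epsilon^2$ and $B=1+2\log K$, so that $E$ holds almost surely. Put $b=9(1+K)^2+2$. For $L\ge L_0$, we obtain $\Pn\log(\hat q/p)\ge-b\epsilon^2$ with probability at least $1-2\delta/3$.

For a fixed $q$ with $H(p,q)\ge r$ and $r^2\ge2b\epsilon^2$, Markov's inequality applied to $\prod_i\sqrt{(q/p)(X_i)}$ gives
\[
\Pr\big(\Pn\log(q/p)\ge-b\epsilon^2\big)\le e^{nb\epsilon^2/2-nr^2/2}\le e^{-nr^2/4}.
\]
Put $r_j=2^j\sqrt{2b}\,\epsilon$ and sum over the shells $r_j\le H(p,q)<2r_j$, using~\eqref{eq:local}. If $n\ge64(1+K)^2n_0$, the sum is at most $3\sum_{j\ge0}e^{-nr_j^2/8}$. For large $C_K$ this is at most $\delta/3$. So $H(p,\hat q)<\sqrt{2b}\,\epsilon$ with probability at least $1-\delta$. \hfill$\square$

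\emph{Proof of Corollary~\ref{cor:nn}.} Let $\tau=(nd)^{-1/2}$ and let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$. The densities $q_\theta(x)=\E\varphi(x-G_\theta(Z))$ form an admissible family. They are uniformly bounded below on every ball, so the interval condition of Theorem~\ref{thm:est}(a) holds for some finite $B$.

If $\Lambda\|\theta-\theta'\|_\infty\le\eta$, then $q_\theta$ lies below
\[
v(x)=\E\big[\varphi(x-G_{\theta'}(Z))\exp\big(\eta\|x-G_{\theta'}(Z)\|/\tau^2\big)\big].
\]
Take $\eta=c\tau/(n\sqrt d)$ and let $Z'\sim\mathcal N(0,I)$. By Jensen's inequality,
\[
\int v=\E e^{\eta\|Z'\|/\tau}\le\big(\E e^{c\|Z'\|/\sqrt d}\big)^{1/n}\le2^{1/n}\le1+1/n .
\]
Covering $\Theta$ gives $\log N\le Cn_g\log(2nd\Lambda)$.

On the unit ball, a $1$-Lipschitz function agrees, up to an additive constant, with a $1$-Lipschitz function bounded by $1$. Hence $W_1(P_{G_{\theta^*}},P_{G_{\hat\theta}})\le2\tau\sqrt d+2H(q_{\theta^*},q_{\hat\theta})$. Now apply Theorem~\ref{thm:est}(a). \hfill$\square$

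\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\emph{Proof of (a).} Let $\kappa$ and $w$ be as in Lemma~\ref{lem:alpha}. The hypothesis reads $\kappa\log(2n)\le cd$, so taking $c$ small also makes $d$ large. By Gaussian concentration, with probability at least $1-e^{-cd}$,
\[
0.99\sqrt d\le\|X_i\|\le1.01\sqrt d\qquad\text{for all }i .
\]
Fix such a sample, any $L>0$, and any $q=\mathcal N(\mu,\tau^2I)\in\mathcal G$ with
\[
W_2^2(P_r,q)=\|\mu\|^2+d(1-\tau)^2\le d/10^4 .
\]
We show that $R_L(q)<\max\{R_L(q_1),R_L(q_2)\}$, where
\[
q_1=\mathcal N(0,I/4)\in\mathcal G,\qquad q_2=\mathcal N(X_1,\tau^2I)\in\mathcal G .
\]

\emph{Step 1: distance to the sample.} Let $Z\sim\mathcal N(0,I)$, $Y=\mu+\tau Z$, $T=\min_i\|Y-X_i\|$, $T'=\tau\|Z\|$, and $t_0=1.3\sqrt d$. We have $\E\|Y-X_i\|^2\ge(0.98^2+0.99^2)d>1.94d$, and $\|Y-X_i\|$ is a $1$-Lipschitz function of $Z$. Its mean is therefore at least $1.35\sqrt d$, and $\Pr(\|Y-X_i\|\le t_0)\le e^{-d/800}$. Also $\Pr(T'\le t_0)\ge1/2$.

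The density of $\|Y-X_i\|$ relative to that of $T'$, at $t$, is proportional to the average of $\cosh(t\langle v,\mu-X_i\rangle/\tau^2)$ over unit vectors $v$. This increases with $t$, and hence so does the ratio of the two distribution functions. A union bound gives
\begin{align}\label{eq:dom}
\Pr(T\le t)\le\nu\Pr(T'\le t)\quad(0\le t\le t_0),\qquad \nu=2ne^{-d/800}.
\end{align}
For small $c$, the hypothesis implies
\begin{align}\label{eq:nu}
\nu e^{104\kappa}<1/13,\qquad \nu(24n)^\kappa\le1/(6n).
\end{align}

\emph{Step 2: three bounds.} Put $a=Lt_0/2$. Use the discriminator $h-L\min_i\|x-X_i\|$, and integrate~\eqref{eq:dom} against the derivative of $t\mapsto-\tl(Lt-h)$. For every $h\in\R$ this gives
\begin{align}\label{eq:Rq}
R_L(q)\le\tl(h)+\tl(2a-h)+\nu\,\E\big(\tl(LT'-h)-\tl(2a-h)\big)_+ .
\end{align}
The independent coupling of $\Pn$ and $q_1$ has mean distance at most $\sqrt{(1.01^2+1/4)d}<1.2\sqrt d$. By~\eqref{eq:coupling},
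\begin{align}\label{eq:Rq1}
R_L(q_1)\ge2\tl(12a/13)>0.
\end{align}
Keeping only the sample $X_1$ in~\eqref{eq:R} and~\eqref{eq:cones} gives
\begin{align}\label{eq:Rq2}
R_L(q_2)\ge\inf_h\big\{\tl(h)/n+\E\,\tl(LT'-h)\big\}.
\end{align}

\emph{Step 3: the case $a\le52$.} Take $h=a$ in~\eqref{eq:Rq}. By Lemma~\ref{lem:alpha}, \eqref{eq:nu} and~\eqref{eq:Rq1},
\[
R_L(q)\le2\tl(a)+\nu\int_{-a}^aw\le2\tl(a)+2a\nu e^{2\kappa a}w(a)<2\tl(a)+\frac{2a}{13}w(a)\le R_L(q_1).
\]

\emph{Step 4: the case $a>52$.} Let $F(h)=\tl(h)+\nu\,\E\,\tl(LT'-h)$. Using the height $\min\{h,a\}$ in~\eqref{eq:Rq} gives $R_L(q)\le2\tl(a)+\inf F$. By~\eqref{eq:shift} and~\eqref{eq:Rq1},
\[
2\tl(a)\le4e^{-a/13}R_L(q_1)\le R_L(q_1)/3 .
\]
Put $s=\log(24n)$. By~\eqref{eq:shift} and~\eqref{eq:nu},
\begin{align*}
F(h+s)&\le\frac{\tl(h)}{6n}+\frac1{6n}\E\,\tl(LT'-h)&&\text{if }h\ge0,\\
F(s)&\le\tl(s)+\nu\tl(-s)\le\frac{\tl(0)}{3n}\le\frac{\tl(h)}{3n}&&\text{if }h<0 .
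\end{align*}
Comparing with~\eqref{eq:Rq2} gives $\inf F\le R_L(q_2)/3$. Thus $R_L(q)\le(R_L(q_1)+R_L(q_2))/3$.

In both cases $q$ is not a maximizer, which proves the $W_2$ bound. For the Wasserstein GAN, Steps 1 and 2 with $\kappa=1$ give
\[
W_1(\Pn,q)\ge\E T\ge(1-\nu)t_0>1.2\sqrt d>W_1(\Pn,q_1).
\]
The total variation bound follows because, for every $q=\mathcal N(\mu,\tau^2I)\in\mathcal G$,
\[
1-D_{\rm TV}(P_r,q)\le\int\sqrt{pq}=\Big(\frac{2\tau}{1+\tau^2}\Big)^{d/2}e^{-\|\mu\|^2/(4+4\tau^2)}\le e^{-W_2^2(P_r,q)/8}.
\]

\emph{Proof of (b).} The family $\mathcal G$ is admissible. Let $p=\mathcal N(\mu_0,\tau_0^2I)$ and $q=\mathcal N(\mu,\tau^2I)$. Gaussian integration gives
\[
m(q):=\int pq^\alpha=(2\pi\tau^2)^{-\alpha d/2}\Big(1+\frac{\alpha\tau_0^2}{\tau^2}\Big)^{-d/2}\exp\Big(-\frac{\alpha\|\mu-\mu_0\|^2}{2(\tau^2+\alpha\tau_0^2)}\Big).
\]
Expanding in $\alpha$ gives, uniformly on $\mathcal G$,
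\[
\log\frac{m(q)}{m(p)}=-\alpha\,\mathrm{KL}(p\|q)+O(\alpha^2d),\qquad \|q^\alpha\|_\infty\le e^{C_1\alpha d}\,m(p),
\]
where $C_1$ is universal. Since $x^2-1-2\log x\ge(x-1)^2$ and $\tau\le1$, we have $\mathrm{KL}(p\|q)\ge W_2^2(p,q)/2$. So for $1/d\le\alpha\le c$, every $q$ with $W_2(p,q)>\sqrt d/100$ has $m(q)\le(1-c_1)m(p)$, where $c_1>0$ is universal.

The superlevel sets of $q^\alpha$ are balls. Balls have VC dimension $d+1$, so $\E\sup_S|\Pn(S)-P_r(S)|\le C\sqrt{d/n}$ over all balls $S$~\cite{DevroyeLugosi01}. Integrating over levels,
\[
\E\sup_{q\in\mathcal G}|\Pn q^\alpha-m(q)|\le Ce^{C_1\alpha d}\sqrt{d/n}\;m(p).
\]
Under the assumption on $n$, the supremum is at most $c_1m(p)/8$ with probability at least $0.95$. For $L\ge L_0$, the same bound holds for the left side of~\eqref{eq:power} with probability at least $0.95$. On both events, every $q$ with $W_2(p,q)>\sqrt d/100$ has $R_L(q)<R_L(p)$. \hfill$\square$

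\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Let $M=\lceil e^{1/\epsilon^2}\rceil$. Let $a_1,\dots,a_M,b_1,\dots,b_M:[0,1]\to\{\pm1\}$ encode the first $2M$ binary digits, so that they are independent fair signs under $U$. The class $\cP$ consists of $U$ and the densities
\[
p_{j,s}=1+a_j/4+s\epsilon b_j/2,\qquad j\le M,\quad s\in\{\pm1\}.
\]

\emph{(a)} By Hoeffding's inequality, $O(\log M)=O(\epsilon^{-2})$ samples suffice to estimate the means of all the $a_j$ within $1/10$. This identifies $U$ or the index $j$. A further $O(\epsilon^{-2})$ samples determine $s$ from the mean of $b_j$. The total error probability can be made at most $1/4$. Distinct members of $\cP$ have $L^1$ distance at least $\epsilon$, and hence Hellinger distance at least $\epsilon/2$. Apply Theorem~\ref{thm:est}(b) with $K=2$ and accuracy a small constant times $\epsilon$. Then $\Q=\cP$, and the error bound forces $\hat q=p$.

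\emph{(b)} The function $d_{\mathcal D}$ is jointly convex and satisfies $d_{\mathcal D}(P,P)\le0$. With the density $r=1+a_j/2-s\epsilon b_j$, we have
\[
(p_{j,s},\,p_{j,-s})=\tfrac12\,(1+2s\epsilon b_j,\,U)+\tfrac12\,(r,r).
\]
Therefore
\begin{align}\label{eq:dir}
d_{\mathcal D}(1+2s\epsilon b_j,\,U)\ge2\Delta\qquad\text{for all }j,s .
\end{align}

Draw the sample from $U$. Let $(J,S)$ maximize $s\,\Pn b_j$, with ties broken uniformly at random, and put $m=\E\max_j|\Pn b_j|$. The standard lower bound for the maximum of $M$ independent binomial variables gives $m\ge c_1\min\{1,\sqrt{(\log M)/n}\}$, with $c_1>0$ universal. So $m\ge2\epsilon$ when $\epsilon<c$ and $n\le c\epsilon^{-4}$.

The probability $\Pr(J=j,S=s\mid X_1=x)$ depends on $x$ only through $b_1(x),\dots,b_M(x)$. Flipping the digit $b_k$, $k\ne j$, in every sample leaves the chance of selecting $(j,s)$ unchanged. So this probability depends only on $b_j(x)$. By symmetry, $\E[b_j(X_1)\mid J=j,S=s]=sm$. It follows that the conditional mean of $\Pn$ given $(J,S)=(j,s)$ has density $1+smb_j$. By Jensen's inequality, convexity along the segment starting at $(U,U)$, and~\eqref{eq:dir},
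\[
\E\,d_{\mathcal D}(\Pn,U)\ge\E\,d_{\mathcal D}(1+Smb_J,\,U)\ge\frac{m}{2\epsilon}\,\E\,d_{\mathcal D}(1+2S\epsilon b_J,\,U)\ge2\Delta .
\]
This completes the proof. \hfill$\square$

\end{document}
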